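\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Large Deviations Of A Sum Are Due To Just One Summand If The Tail Ratio Has A Finite Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent identically distributed real random variables $X_1,X_2,\dots$, unbounded above. We show that if $\P(X_1+\dots+X_n>x)/\P(X_1>x)$ has a finite limit as $x\to\infty$ for some fixed $n\ge2$, then the upper large deviations of this sum are due to just one summand. Conditionally, the other summands converge in total variation to independent variables with an exponentially tilted law, which is the original law if the tail is heavy. No symmetry, sign, moment, or regularity condition is imposed. In particular, the shift condition in the definition of convolution equivalent nonlattice laws is redundant. We prove corresponding results for geometric sums, infinitely divisible laws, eventually positive probability sequences, and densities on the half-line that are eventually positive and locally bounded.
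\end{abstract}

\section{Introduction, summary, and discussion.}

Throughout, $X_1,X_2,\dots$ are independent real random variables with a common law $F$, whose tail $T(x):=\P(X_1>x)$ is positive for all $x$. Put $S_n:=X_1+\dots+X_n$, $S_0:=0$, and
\[
\vp(s):=\E e^{sX_1},\qquad \ga:=\sup\{s\ge0\colon\vp(s)<\infty\}.
\]
Thus $\ga=0$ means that the right tail is heavy. Let $\Gamma$ be the smallest closed subgroup of $\R$ that contains $X_1-X_2$ almost surely. It is $\R$ if $F$ is nonlattice, and otherwise it consists of the multiples of the span of $F$.

For laws attracted to certain nonnormal stable laws, Heyde \cite{heyde} proved that $|S_n|$ and $\max_{i\le n}|X_i|$ have asymptotically equal large deviation probabilities. A relation of this kind is customarily read as saying that one summand causes the deviation. Pinelis \cite{pinelis} established a precise form of this reading, by separate estimates, for symmetric laws with a density of order $|u|^{-1-\alpha}$, where $0<\alpha<2$.

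One may ask whether the relation between the two probabilities already implies its interpretation. We answer this question for right tails and a fixed $n\ge2$, assuming only that
\begin{equation}\label{eq:ratio}
\frac{\P(S_n>x)}{T(x)}\to c<\infty\quad\text{as}\quad x\to\infty.
\end{equation}
Since $\P(\max_{i\le n}X_i>x)\sim nT(x)$, the sum and the maximum have equivalent tails when $c=n$.

For nonnegative summands and $c=n$, this is the classical subexponential case, which goes back to Chistyakov \cite{chistyakov}. Outside that case, the usual theory takes \eqref{eq:ratio} with $n=2$ and adds the \emph{shift condition}
\begin{equation}\label{eq:shift}
\frac{T(x-y)}{T(x)}\to e^{\ga y}\quad\text{as}\quad x\to\infty,\quad\text{for all }y\in\Gamma.
\end{equation}
The two conditions together define the class $\mathcal S(\ga)$ of convolution equivalent laws, which originates with Chover, Ney, and Wainger \cite{cnw}; see \cite{eg,pakes}. A shift condition is likewise part of the definition of subexponential laws on the whole line \cite{dds,bby}, and of subexponential sequences and densities \cite{cnw,kluppelberg}.

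Much attention has been given to the value of $c$. Under the shift condition, $c=2\vp(\ga)$ for $n=2$; see \cite{cnw,rogozin}. The work closest to ours is that of Foss and Korshunov \cite{fk}. Building on Rudin \cite{rudin}, they obtained this value for nonnegative summands without assuming \eqref{eq:shift}; random sums are treated in \cite{dfk}. As far as we know, neither \eqref{eq:shift} nor the one-summand description has been derived from \eqref{eq:ratio} alone when $\ga>0$, or for general real summands. We derive both.

\begin{theorem}\label{th:fixed}
Suppose that \eqref{eq:ratio} holds for some fixed $n\ge2$. Then $\ga$ and $\vp(\ga)$ are finite, $c=n\vp(\ga)^{n-1}$, and \eqref{eq:shift} holds.

Moreover, let $V$ be the vector that remains when the largest coordinate of $(X_1,\dots,X_n)$ is deleted (the first such, in case of a tie). As $x\to\infty$, the conditional law of $V$ given $S_n>x$ converges in total variation to the law of $n-1$ independent variables, each distributed according to $e^{\ga y}F(dy)/\vp(\ga)$.
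\end{theorem}

The number of summands may also be random, and a light-tailed term may be added.

\begin{theorem}\label{th:random}
Let $Y$ and $\tau$ be independent of each other and of the $X_i$'s. Suppose that $Y$ is real, with $\E e^{sY}<\infty$ for all $s>0$. Suppose that $\tau$ takes values in $\{0,1,\dots\}$, that $\P(\tau\ge2)>0$, and that either $\E z^\tau<\infty$ for all $z>0$ or $\P(\tau=k)=(1-q)q^k$ for some $q\in(0,1)$ and all $k\ge0$. Let $Z:=Y+S_\tau$, and assume that
\begin{equation}\label{eq:ratioZ}
\P(Z>x)/T(x)\to c<\infty\quad\text{as}\quad x\to\infty.
\end{equation}
Then $\ga$ and $\vp(\ga)$ are finite, \eqref{eq:shift} holds, $c=\E e^{\ga Y}\,\E\tau\vp(\ga)^{\tau-1}$, and
\begin{gather}
\lim_{K\to\infty}\lim_{x\to\infty}\P(\text{exactly one of $X_1,\dots,X_\tau$ exceeds $K$}\mid Z>x)=1,\label{eq:one}\\
\lim_{K\to\infty}\limsup_{x\to\infty}\frac{\P(S_2>x,\,X_1>K,\,X_2>K)}{T(x)}=0.\label{eq:two}
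\end{gather}
If, in addition, $\ga=0$ or $\P(X_1\in\Gamma)=1$, then $\P(S_2>x)\sim2\vp(\ga)T(x)$.
\end{theorem}

Here $\sim$ means that the ratio tends to $1$. The condition $\P(X_1\in\Gamma)=1$ holds for every nonlattice $F$.

\begin{corollary}\label{cor:id}
Let $Z$ be a real infinitely divisible random variable whose L\'evy measure $\nu$ has support unbounded above. Suppose that $\P(Z>x)/\nu((x,\infty))\to c<\infty$. Then the normalized restriction $F$ of $\nu$ to $(1,\infty)$ satisfies \eqref{eq:shift} and \eqref{eq:two}, and $c=\E e^{\ga Z}$.
\end{corollary}

\begin{corollary}\label{cor:seq}
Let $A(z)=\sum_{k\ge0}a_kz^k$ have radius of convergence $R>0$, where $a_k\ge0$ for all $k$ and $a_k>0$ for all large $k$. Let $\chi$ be an entire function with nonnegative Taylor coefficients that is not affine, and write $\chi(A(z))=\sum_k b_kz^k$. If $b_k/a_k\to c<\infty$, then $R$ and $A(R)$ are finite, $c=\chi'(A(R))$, and
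\[
\frac{a_k}{a_{k+1}}\to R,\qquad \frac1{a_k}\sum_{j=0}^ka_ja_{k-j}\to2A(R).
\]
\end{corollary}

\begin{corollary}\label{cor:dens}
Let $X_1\ge0$ have a density $f$ that is positive and locally bounded on some half-line $[x_0,\infty)$. If $(f*f)(x)/f(x)\to c<\infty$, then $\ga<\infty$, $c=2\vp(\ga)$, and $f(x-y)/f(x)\to e^{\ga y}$ for all real $y$.
\end{corollary}

\begin{remark}
It is known that a nonlattice law in $\mathcal S(\ga)$ satisfies \eqref{eq:ratio} for every $n$ \cite{pakes}. So, for nonlattice $F$, the following are equivalent: \eqref{eq:ratio} holds for some $n\ge2$; it holds for all $n\ge2$; $F\in\mathcal S(\ga)$.

Corollary~\ref{cor:seq} with $\chi(z)=z^2$ shows that, for eventually positive sequences, the convolution hypothesis of Chover, Ney, and Wainger implies their hypothesis on $a_{k+1}/a_k$. Corollary~\ref{cor:id} is known for $Z\ge0$ and $c=1$ \cite{egv}, and in general under the assumption \eqref{eq:shift} \cite{pakes,watanabe}. \qed
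\end{remark}

\begin{remark}
Suppose that \eqref{eq:ratio} holds and $\ga=0$. Then $c=n$, and by monotonicity \eqref{eq:shift} holds for all real $y$. Hence, for any function $K(x)\to\infty$,
\[
\P(S_n>x)\sim\P\Big(S_n>x,\ \bigcup_{i\le n}\Big\{X_i>x,\ \sum_{j\ne i}|X_j|\le K(x)\Big\}\Big).
\]
Indeed, for fixed $K$ and large $x$, the right-hand side is at least $nT(x+K)\P(\sum_{j<n}|X_j|\le K)$. This is the conclusion of \cite{pinelis} for a fixed $n$, now for every heavy-tailed law satisfying \eqref{eq:ratio}.

If $X_1$ is symmetric or has a nonnegative mean, then $\vp(s)>1$ for $s>0$, and so $c=n$ by itself forces $\ga=0$. With a negative mean it need not: any nonlattice law in $\mathcal S(\ga)$ with $\ga>0$ can be translated so that $\vp(\ga)=1$. \qed
\end{remark}

\begin{remark}
Convergence in \eqref{eq:ratio} cannot be replaced by boundedness. If $\P(X_1=2^k)=2^{-k}$ for $k\ge1$, then $\P(S_2>x)\le2T(x/2)\le4T(x)$, but \eqref{eq:shift} fails. Note also that, unlike \cite{pinelis}, we claim no uniformity in $n$. \qed
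\end{remark}

\section{Proofs.}

\begin{proof}[Proof of Theorem~\ref{th:random}]
We shall use three lemmas, of which the second is the main step. First we fix the notation. Let $p_k:=\P(\tau=k)$ and $\psi(z):=\E z^\tau$, and write $\overline\mu(x):=\mu((x,\infty))$ for a measure $\mu$.

Given $K\ge0$, call a summand $X_i$ with $i\le\tau$ \emph{large} if $X_i>K$. Let $F_K$ be the restriction of $F$ to $(-\infty,K]$, and let $\vp_K(s):=\int e^{sy}F_K(dy)$. With $G$ denoting the law of $Y$, put
\[
\Pi_K:=G*\sum_{k\ge1}p_k\sum_{i=1}^kF^{*(i-1)}*F_K^{*(k-i)},\qquad
\Pi:=G*\sum_{k\ge1}kp_kF^{*(k-1)}.
\]
These are finite measures, and $\Pi_K\uparrow\Pi$ as $K\uparrow\infty$. The terms with $i=k$ show that they all have the same support, say $\Sigma$. Splitting according to the index of the last large summand, we get
\begin{equation}\label{eq:last}
\P(Z>x,\text{ some summand is large})=\int T(K\vee(x-y))\,\Pi_K(dy).
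\end{equation}
Let also
\[
\Phi(s):=\int e^{sy}\,\Pi(dy)=\E e^{sY}\,\psi'(\vp(s)).
\]

Let $\Gamma'$ be the closed subgroup of $\R$ generated by $\Sigma$. Since $\P(\tau\ge2)>0$, the set $\Sigma$ contains a translate of the support of $F$. So $\Sigma$ is unbounded above and $\Gamma\subseteq\Gamma'$. If $\Gamma'\ne\R$, let $d$ be its positive generator; otherwise let $d$ be any positive number. We work with the smoothed tails
\[
U(x):=\frac1d\int_x^{x+d}T(v)\,dv,\qquad U_K(x):=\frac1d\int_x^{x+d}T(K\vee v)\,dv.
\]
Note that $U_K\le U$, that $U_K(x)\le T(K\vee x)$, and that $U_K=U$ on $[K,\infty)$.

The letter $C$ denotes positive finite constants, which may change from place to place. They may depend on the given laws and on the fixed parameters $d,s,a$, but never on $K$ or $x$.

The estimates in the first lemma are of a standard kind for laws with a bounded tail ratio; cf.\ \cite{sw}.

\begin{lemma}\label{lem:basic}
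\emph{(a)} We have $U\le T\le CU$, and $\log U$ is Lipschitz on $\R$.

\emph{(b)} The numbers $\ga$ and $\vp(\ga)$ are finite, and $T(x)=e^{-\ga x+o(x)}$ as $x\to\infty$.

\emph{(c)} For all $K\ge0$ and $x\in\R$,
\[
U(x)/C\le\overline\Pi_K(x)\le\overline\Pi(x)\le CU(x),\qquad
\int U(x-y)\,(F+\Pi)(dy)\le CU(x).
\]
Also, some $\zeta>\vp(\ga)$ lies inside the disk of convergence of $\psi$.

\emph{(d)} For each fixed $K\ge0$,
\begin{equation}\label{eq:main}
\int U_K(x-y)\,\Pi_K(dy)=(c+o(1))U(x)\quad\text{as}\quad x\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Choose $k\ge2$ and $x_*\ge0$ such that $\kappa:=p_k\P(Y+S_{k-2}\ge-x_*)>0$. By \eqref{eq:ratioZ}, for all real $x$ and $y$,
\[
\kappa\,T(y)T(x+x_*-y)\le\kappa\P(S_2>x+x_*)\le\P(Z>x)\le CT(x).
\]
Taking $y=x_*+1$, we get $T(x-1)\le CT(x)$. This gives (a), because $T(x+d)\le U(x)\le T(x)$ and $|U'|\le T/d$ almost everywhere. It also gives
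\begin{equation}\label{eq:OS}
T(y)T(x-y)\le\P(S_2>x)\le CT(x).
\end{equation}
In particular, $\int U(x-y)F(dy)\le CU(x)$.

By \eqref{eq:OS}, the function $\log(C/T)$ is subadditive. By Fekete's lemma, $-x^{-1}\log T(x)$ has a finite limit, which must be $\ga$. If $0<s<\ga$, then $e^{sv}U(v)\to0$ as $v\to\infty$. So there are arbitrarily large $x$ at which this function attains its minimum over $[0,x]$. For such $x$,
\[
\int_{[0,x]}e^{sy}F(dy)\le\frac1{U(x)}\int U(x-y)F(dy)\le C,
\]
where $C$ does not depend on $s$. Letting $x\to\infty$ and then $s\uparrow\ga$, we obtain (b).

Call a random variable \emph{dominated} if its tail is at most a constant times $T$. If two independent variables are dominated with constants $C_1$ and $C_2$, then the tail of their sum is at most $C_1C_2\P(S_2>x)$, so the sum is dominated too. By (b), $Y$ is dominated. Hence $\P(Y+S_j>x)\le C^{j+1}T(x)$ for all $j\ge0$. If $\psi$ is entire, this gives $\overline\Pi\le CT$, and any $\zeta>\vp(\ga)$ will do.

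In the geometric case, $S_\tau$ is dominated, by (a) and because $Z$ is. The measure $\Pi$ is $q/(1-q)$ times the law of the sum of $Z$ and an independent copy of $S_\tau$. So again $\overline\Pi\le CT$. Also $\psi(\vp(\ga))=\E e^{\ga S_\tau}<\infty$, so that $q\vp(\ga)<1$ and $\zeta$ exists.

In both cases, $\overline\Pi\le CT$ and \eqref{eq:OS} give $\int U(x-y)\Pi(dy)\le CU(x)$. Since $\overline\Pi_K(x)\ge\kappa T(x+x_*)$, part (c) follows.

Finally, given $K$, choose $\theta>\ga$ with $\vp_K(\theta)\le\zeta$. By Markov's inequality and (b),
\begin{equation}\label{eq:none}
\P(Z>x,\text{ no summand is large})\le e^{-\theta x}\,\E e^{\theta Y}\,\psi(\zeta)=o(T(x)).
\end{equation}
So the right-hand side of \eqref{eq:last} is $(c+o(1))T(x)$. Averaging over $[x,x+d]$, we get (d).
\end{proof}

By Lemma~\ref{lem:basic}, $\Phi$ is finite on $[0,\ga]$. The next lemma excludes long stretches on which $T$ decays too slowly. The idea is that the sum can inherit a record rise of $e^{sx}U(x)$ from one large summand, but not from two.

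\begin{lemma}\label{lem:rise}
Suppose that $0<s<\ga$ and $\Phi(s)\ne c$, and let $g(x):=e^{sx}U(x)$. Then
\[
\sup_{0\le u\le v}g(v)/g(u)<\infty.
\]
\end{lemma}

\begin{proof}
The function $g$ is positive and bounded, $\log g$ is Lipschitz, and $g(x)\to0$ as $x\to\infty$. We assume that the supremum is infinite and deduce that $\Phi(s)=c$.

\emph{Step 1: record rises.}
For a natural $\ell$, let the pair $(m_0,N)$ maximize $g(v)/g(u)$ over $0\le u\le\ell$, $v\ge u$. Let $m$ minimize $g$ on $[m_0,N]$, and put
\[
t:=N-m,\qquad M:=g(N)/g(m).
\]
The point $m_0$ minimizes $g$ on $[0,m_0]$, and $N$ maximizes $g$ on $[m_0,\infty)$. Therefore
\begin{gather}
g\ge g(m)\text{ on }[0,N],\qquad g\le g(N)\text{ on }[m,\infty),\label{eq:extreme}\\
g(v)\le Mg(u)\quad\text{if }0\le u\le N\text{ and }v\ge u.\label{eq:record}
\end{gather}
To check \eqref{eq:record}, consider $u\le m_0$ and $u\in[m_0,N]$ separately.

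In the rest of this proof, limits are taken as $\ell\to\infty$. We have $M\to\infty$. Hence $m\to\infty$, because $g$ is bounded, and $t\to\infty$, because $M\le e^{st}$.

Let $K=K(\ell)\le m/2$ tend to $\infty$ so slowly that \eqref{eq:main} still holds at $x=m$ and at $x=N$, and that, for large $\ell$,
\begin{equation}\label{eq:top}
g\le g(N)\quad\text{on }[m-K,\infty).
\end{equation}
The latter is possible because $g\le e^{CK}g(N)/M$ on $[m-K,m]$. Put
\[
\pi(dy):=e^{sy}\,\Pi_K(dy),\qquad I:=[-t,m-K].
\]
For $y\in I$ we have $m-y\in[K,N]$. So \eqref{eq:main} gives
\begin{equation}\label{eq:atm}
\int_Ig(m-y)\,\pi(dy)\le(c+o(1))g(m).
\end{equation}
By \eqref{eq:extreme}, the left-hand side is at least $g(m)\pi(I)$. Since $\pi(I)\to\Phi(s)$, we get $\Phi(s)\le c$. It remains to prove the opposite inequality.

\emph{Step 2: near equality in \eqref{eq:record}.}
Take $x=N$ in \eqref{eq:main} and multiply by $e^{sN}$. By \eqref{eq:extreme}, the values $y<-t$ contribute at most $g(N)e^{-st}\Pi(\R)=o(g(N))$. By Fubini's theorem, Lemma~\ref{lem:basic}(c), and \eqref{eq:top}, the values $y>m-K$ contribute at most
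\begin{align*}
e^{sN}\int_{y>m-K}T(K\vee(N-y))\,\Pi(dy)
&=e^{sN}\int_{v>K}\overline\Pi\big((m-K)\vee(N-v)\big)F(dv)\\
&\le Cg(N)\int_{v>K}e^{sv}F(dv)=o(g(N)).
\end{align*}
Thus
\begin{equation}\label{eq:atN}
\int_Ig(N-y)\,\pi(dy)=(c+o(1))g(N).
\end{equation}
Let $\Delta(y):=Mg(m-y)-g(N-y)$. By \eqref{eq:record}, \eqref{eq:atm}, and \eqref{eq:atN},
\begin{equation}\label{eq:defect}
\Delta\ge0\text{ on }I,\qquad\int_I\Delta\,d\pi=o(g(N)).
\end{equation}

By \eqref{eq:extreme}, the values $y\le t$ contribute at most $\Phi(s)g(N)$ to \eqref{eq:atN}. By \eqref{eq:defect}, the values with $g(N-y)\le\Delta(y)$ contribute $o(g(N))$. The remaining values form the set
\[
B:=\{y\in I\colon y>t,\ 2g(N-y)>Mg(m-y)\}.
\]
For each integer $j$ such that $B$ meets $(j,j+1]$, choose a point $y_j$ in this intersection, and put
\[
w_j:=N-y_j,\qquad z_j:=y_j-t=m-w_j>0.
\]
By Lemma~\ref{lem:basic}(a,c), $\pi((j,j+1])\le Cg(y_j)$. So $B$ contributes at most $C\sum_jg(w_j)g(y_j)$ to \eqref{eq:atN}. To get $c\le\Phi(s)$, it is therefore enough to show that
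\begin{equation}\label{eq:goal}
\sum_jg(w_j)g(y_j)=o(g(N)).
\end{equation}
By \eqref{eq:record} and the definition of $B$,
\begin{equation}\label{eq:peak}
g(v)\le Mg(m-y_j)\le2g(w_j)\quad\text{for all }v\ge w_j.
\end{equation}
Fix any $\eta>0$. We split the sum in \eqref{eq:goal} into two parts.

\emph{Step 3: the indices with $g(y_j)\le\eta Mg(z_j)$.}
By \eqref{eq:peak}, $T(w_j+L)\le Ce^{-sL}U(w_j)$ for $L>0$, while $T(w_j)\ge U(w_j)$. So, for a large constant $L$ not depending on $\eta$,
\[
F((w_j,w_j+L])\ge U(w_j)/2.
\]
No point lies in more than $L+2$ of these intervals, and $U$ is nonincreasing. Hence
\begin{align*}
\sum_jg(w_j)g(z_j)&=e^{sm}\sum_jU(w_j)U(m-w_j)\\
&\le2(L+2)e^{sm}\int U(m-v)F(dv)\le Cg(m).
\end{align*}
So these indices contribute at most $C\eta Mg(m)=C\eta g(N)$ to \eqref{eq:goal}, with $C$ not depending on $\eta$.

\emph{Step 4: the indices with $g(y_j)>\eta Mg(z_j)$.}
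Now let $L$ be a large constant depending on $\eta$. For these indices, $g(z_j)\le C/(\eta M)\to0$, so that $z_j\to\infty$ uniformly in $j$. Hence, for large $\ell$, we have $z_j\ge L$ and $I_j:=(z_j-L,z_j]\subseteq I$. By \eqref{eq:record},
\[
g(z_j-L)\ge g(y_j)/M>\eta g(z_j).
\]
In particular, $U(z_j)\le\eta^{-1}e^{-sL}U(z_j-L)$. If $L$ is large enough, Lemma~\ref{lem:basic}(c) now gives
\[
\Pi_K(I_j)=\overline\Pi_K(z_j-L)-\overline\Pi_K(z_j)\ge U(z_j-L)/C,
\]
and therefore
\[
\pi(I_j)\ge g(z_j-L)/C\ge g(y_j)/(CM).
\]
For $y\in I_j$ we have $m-y\in[w_j,w_j+L)$ and $N-y\ge w_j$. So, by \eqref{eq:peak}, for large $\ell$,
\[
\Delta(y)\ge(Me^{-CL}-2)\,g(w_j)\ge\tfrac12Me^{-CL}g(w_j).
\]
The last two displays give $g(w_j)g(y_j)\le C_\eta\int_{I_j}\Delta\,d\pi$, with $C_\eta$ not depending on $j$ or $\ell$. No point lies in more than $L+2$ of the intervals $I_j$. So, by \eqref{eq:defect}, these indices contribute $o(g(N))$.

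Since $\eta$ is arbitrary, \eqref{eq:goal} follows. Thus $\Phi(s)=c$, contrary to the assumption of the lemma.
\end{proof}

The third lemma uses a maximum principle, in the manner of the proof of the renewal theorem by Erd\H{o}s, Feller, and Pollard \cite{efp}.

\begin{lemma}\label{lem:shift}
For every $y\in\Gamma'$, we have $T(x-y)/T(x)\to e^{\ga y}$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $a>0$ be a finite sum of points of $\Sigma$. Let $\Lambda$ be either the upper or the lower limit of $U(x-a)/U(x)$ as $x\to\infty$; both lie in $[1,\infty)$. Put
\[
D(x):=\pm\big(\Lambda U(x)-U(x-a)\big),
\]
with the plus sign for the upper limit and the minus sign for the lower one. Then $D\ge-\ep_KU$ on $[K,\infty)$ for some $\ep_K\ge0$ tending to $0$ as $K\to\infty$.

Choose $x_j\to\infty$ with $D(x_j)/U(x_j)\to0$. By Lemma~\ref{lem:basic}(a) and the Arzel\`a--Ascoli theorem, we may assume that
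\[
h(y):=\lim_jU(x_j-y)/U(x_j)
\]
exists for all $y$. The function $h$ is positive, continuous, and nondecreasing, and $h(0)=1$. By Fatou's lemma and Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:h}
\int h\,dF<\infty,\quad\text{so that}\quad T(K)h(K)\to0\text{ as }K\to\infty.
\end{equation}
The function
\[
\delta(y):=\lim_jD(x_j-y)/U(x_j)=\pm\big(\Lambda h(y)-h(y+a)\big)
\]
is continuous and nonnegative, and $\delta(0)=0$.

Fix $K$. Applying \eqref{eq:main} at $x_j$ and at $x_j-a$, we get
\[
\int\pm\big(\Lambda U_K(x_j-y)-U_K(x_j-a-y)\big)\,\Pi_K(dy)=o(U(x_j)).
\]
For $y\le x_j-a-K$ the integrand equals $D(x_j-y)$. The other values of $y$ contribute, in absolute value, at most
\[
(\Lambda+1)T(K)\overline\Pi(x_j-a-K)\le CT(K)U(x_j-K).
\]
Using Lemma~\ref{lem:basic}(c) again, we obtain
\[
\int_{y\le x_j-a-K}\frac{(D+\ep_KU)(x_j-y)}{U(x_j)}\,\Pi_K(dy)\le CT(K)h(K)+C\ep_K+o(1).
\]
The integrand here is nonnegative, and $\Pi_K\ge\Pi_0$. So Fatou's lemma gives $\int\delta\,d\Pi_0\le CT(K)h(K)+C\ep_K$. Letting $K\to\infty$ and using \eqref{eq:h}, we see that $\delta=0$ on $\Sigma$.

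Whenever $\delta(y_0)=0$, the same argument applies to the sequence $(x_j-y_0)$ and shows that $\delta=0$ on $y_0+\Sigma$. So $\delta$ vanishes at all finite sums of points of $\Sigma$, and in particular at $a,2a,\dots$. Thus
\[
h(ka)=\Lambda^k\quad\text{for }k=0,1,\dots.
\]

Since $h$ is nondecreasing, \eqref{eq:h} now gives $\vp(a^{-1}\log\Lambda)<\infty$, whence $\Lambda\le e^{\ga a}$. If $\ga=0$, this means that $\Lambda=1$. Suppose that $\ga>0$. The function $\Phi$ is strictly convex, so Lemma~\ref{lem:rise} applies to all but at most two values of $s\in(0,\ga)$. For these $s$ it gives $h(y)\ge e^{sy}/C$ for all $y\ge0$, whence $\Lambda\ge e^{sa}$. So $\Lambda=e^{\ga a}$ in all cases. This holds for both choices of $\Lambda$, and therefore
\[
U(x-a)/U(x)\to e^{\ga a}.
\]

The real numbers $a$ with the last property form a group, which is closed by Lemma~\ref{lem:basic}(a). Any $y\in\Sigma$ equals $(y+y')-y'$, where $y'\in\Sigma$ can be chosen so that both $y'$ and $y+y'$ are positive. So this group contains $\Sigma$, and hence $\Gamma'$.

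It remains to pass from $U$ to $T$. If $\Gamma'=d\Z$, then $F$ is carried by a coset of $d\Z$, and $T(x)=U(x')$, where $x'$ is the largest point of that coset not exceeding $x$. The lemma follows in this case. If $\Gamma'=\R$, then the bounds $U(x)\le T(x)\le U(x-d)$ show that all limit points of $T(x-y)/T(x)$ lie between $e^{\ga(y-d)}$ and $e^{\ga(y+d)}$. Here $d>0$ was arbitrary, and the lemma follows again.
\end{proof}

We return to the theorem. Since $\Gamma\subseteq\Gamma'$, Lemma~\ref{lem:shift} gives \eqref{eq:shift}. By iteration and monotonicity, it also shows that, for each $\theta>\ga$,
\[
T(x-y)\le C_\theta\,(1\vee e^{\theta y})\,T(x)\quad\text{for all real $x$ and $y$}.
\]
Fix $K$, and let $\Pi_K':=G*\sum_{k\ge1}kp_kF_K^{*(k-1)}$. This measure is carried by $\Sigma$, and it has a finite exponential moment of order $\theta$ for $\theta$ as in \eqref{eq:none}. By dominated convergence,
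\[
\frac{\P(Z>x,\text{ exactly one summand is large})}{T(x)}
=\int\frac{T(K\vee(x-y))}{T(x)}\,\Pi'_K(dy)\to c_K,
\]
where $c_K:=\E e^{\ga Y}\,\psi'(\vp_K(\ga))\uparrow\Phi(\ga)$ as $K\uparrow\infty$. Let $H_K$ be the event that at least two summands are large. By \eqref{eq:ratioZ} and \eqref{eq:none},
\begin{equation}\label{eq:HK}
\P(Z>x,\,H_K)/T(x)\to c-c_K.
\end{equation}
In particular, $c\ge\Phi(\ga)$.

To prove equality, we use submultiplicative weights, following the idea of Rudin \cite{rudin} and Foss and Korshunov \cite{fk}. Suppose that $\sigma:=(c-\Phi(\ga))/2>0$. Take $K$ so large that
\[
J:=\E(e^{\ga X_1};X_1>K)\le1\quad\text{and}\quad(1+J)\vp(\ga)+3J\le\zeta.
\]
By \eqref{eq:HK}, there is $x_K\ge K$ such that $\P(Z>x,\,H_K)\ge\sigma T(x)$ for $x\ge x_K$. Choose $\ep\in(0,1)$ with $e^{\ep x_K}\le1+J$. For $L\ge0$, let
\[
W(x):=\exp\big(\ga x+\ep\min(x\vee0,L)\big).
\]
Then $W$ is nondecreasing and $W(x+y)\le W(x)W(y)$. As $L$ goes from $0$ to $\infty$, the quantity $\E(W(X_1);X_1>K)$ increases continuously from $J$ to $\infty$, because $\vp(\ga+\ep)=\infty$. Choose $L$ so that it equals $3J$.

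Then $\E W(X_1)\le\zeta$ and $\E W(Y)\le1+\E e^{(\ga+1)Y}$. Summing over the pairs of summands that may be large, we get
\[
\E(W(Z);H_K)\le\tfrac12\,\E W(Y)\,\psi''(\zeta)\,(3J)^2\le CJ^2.
\]
On the other hand,
\begin{align*}
\E(W(Z);H_K)&\ge\sigma\int_{x_K}^\infty W'(x)T(x)\,dx\\
&=\sigma\,\E\big(W(X_1)-W(X_1\wedge x_K);X_1>K\big)\\
&\ge\sigma(3J-e^{\ep x_K}J)\ge\sigma J.
\end{align*}
Since $J>0$, it follows that $\sigma\le CJ$. This is impossible for large $K$, because $J\to0$.

So $c=\Phi(\ga)$, which is the stated value of $c$. Hence $c_K/c\to1$, which is \eqref{eq:one}. With $\kappa$ and $x_*$ as in the proof of Lemma~\ref{lem:basic},
\[
\P(Z>x,\,H_K)\ge\kappa\P(S_2>x+x_*,\,X_1>K,\,X_2>K),
\]
so that \eqref{eq:two} follows from \eqref{eq:HK} and Lemma~\ref{lem:basic}(a).

Finally, for $x\ge2K$,
\[
\P(S_2>x)=2\int T(x-y)F_K(dy)+\P(S_2>x,\,X_1>K,\,X_2>K).
\]
If $\ga=0$ or $\P(X_1\in\Gamma)=1$, then $T(x-y)/T(x)\to e^{\ga y}$ for $F$-almost all $y$. Dominated convergence and \eqref{eq:two} then give $\P(S_2>x)\sim2\vp(\ga)T(x)$.
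\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Apply Theorem~\ref{th:random} with $\tau=n$ and $Y=0$. Only the statement about $V$ remains to be proved. On the set where $\max_iy_i\le x/n$, the conditional law of $V$ given $S_n>x$ has the density
\[
\frac{nT(x-y_1-\dots-y_{n-1})}{\P(S_n>x)}
\]
with respect to $F^{\otimes(n-1)}$. Almost everywhere, $y_1+\dots+y_{n-1}\in\Sigma$. So, by Lemma~\ref{lem:shift}, this density tends to $\prod_i\big(e^{\ga y_i}/\vp(\ga)\big)$, while the set increases to $\R^{n-1}$. The limit is a probability density, so Fatou's and Scheff\'e's lemmas give convergence in total variation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
Let $\lambda:=\nu((1,\infty))$. In law, $Z=Y+S_\tau$, where $\tau$ is Poisson with mean $\lambda$, and $Y$ is infinitely divisible with L\'evy measure carried by $(-\infty,1]$. Such a $Y$ satisfies $\E e^{sY}<\infty$ for all $s>0$ \cite[Theorem~25.17]{sato}. For $x\ge1$ we have $\nu((x,\infty))=\lambda T(x)$. So Theorem~\ref{th:random} applies, and it gives
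\[
\lambda c=\E e^{\ga Y}\,\lambda e^{\lambda(\vp(\ga)-1)}=\lambda\E e^{\ga Z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
Fix $r\in(0,R)$. Take $Y=0$, and define the laws of $X_1$ and $\tau$ by
\[
\P(X_1=k)=\frac{a_kr^k}{A(r)},\qquad\psi(z)=\frac{\chi(A(r)z)}{\chi(A(r))}.
\]
Then $\Gamma=\Z$, $e^\ga=R/r>1$, and $\P(S_\tau=k)=b_kr^k/\chi(A(r))$. Summing over $k>x$, we get \eqref{eq:ratioZ} with the limit $cA(r)/\chi(A(r))$.

By Theorem~\ref{th:random}, $R$ and $\vp(\ga)=A(R)/A(r)$ are finite, and $c=\chi'(A(R))$. Also $T(k-1)\sim e^\ga T(k)$ and $\P(S_2>k)\sim2\vp(\ga)T(k)$. Since $e^\ga>1$, we may take differences:
\[
\P(X_1=k)\sim(e^\ga-1)T(k),\qquad\P(S_2=k)\sim2\vp(\ga)(e^\ga-1)T(k).
\]
The two stated limits follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dens}]
Replacing $f(x)$ by a constant times $e^{-x}f(x)$ raises $\ga$ by $1$ and turns the hypothesis and the conclusion into equivalent ones. So we may assume that $\ga>0$. By integration, \eqref{eq:ratio} holds with $n=2$. Theorem~\ref{th:random} then gives $\ga<\infty$, $c=2\vp(\ga)$, \eqref{eq:shift} for all real $y$, and \eqref{eq:two}. It is enough to show that $\rho:=f/T$ tends to $\ga$.

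Fix $\ep>0$. By \eqref{eq:shift}, \eqref{eq:two}, and approximation in $L^1$ on a long interval $[0,K]$, there is a continuous function $f_1$, vanishing outside $[0,K]$, such that
\[
\int_0^\infty|f-f_1|(y)\,e^{\ga y}\,dy<\ep,\qquad
\limsup_{x\to\infty}\int_0^{x/2}|f-f_1|(y)\,\frac{T(x-y)}{T(x)}\,dy<\ep.
\]
The measure $f(x-y)\,dy/T(x)$ has the distribution function $y\mapsto T(x-y)/T(x)$. So, by \eqref{eq:shift}, it converges vaguely to $\ga e^{\ga y}\,dy$ as $x\to\infty$. Since $(f*f)(x)=2\int_0^{x/2}f(y)f(x-y)\,dy$, it follows that, for all large $x$,
\[
\Big|\frac{(f*f)(x)}{2T(x)}-\ga\vp(\ga)\Big|\le\ep\ga+\ep\sup_{[x/2,\,x]}\rho.
\]
The fraction on the left is $(\vp(\ga)+o(1))\rho(x)$, and $\vp(\ga)>1$. Taking $\ep=1/2$, we get $\rho(x)\le C+\frac12\sup_{[x/2,x]}\rho$ for all large $x$. Since $\rho$ is locally bounded on $[x_0,\infty)$, it is therefore bounded there. Letting $\ep\downarrow0$ in the same inequality, we conclude that $\rho(x)\to\ga$.
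\end{proof}

\end{document}
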